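# Private Ranking Recovery from Vector Data: Optimal Error Exponents for Curved Polynomial Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *private ranking recovery problem* when the scores to be sorted are polynomial functions of $d$-dimensional vectors held by different users, as in nearest-neighbor search and recommendation. We ask how fast the probability of error can decay, over all mechanisms, when the instance is fixed and the privacy budget $\epsilon$ grows. We assume that the data density is bounded above and below, that near-ties have at most linear probability, and that some score difference has nonzero rotational curvature at a tie. We show that the optimal error is $e^{-\gamma\epsilon+o(\epsilon)}$, where $\gamma=1/(d+1)$ for one-round local mechanisms, $\gamma=2/(d+1)$ for interactive local mechanisms, and $\gamma=1$ for a trusted curator. This holds under $\epsilon$-differential privacy (DP) and under $(\alpha,\epsilon)$-Rényi DP for every $\alpha>1$. Thus, interaction asymptotically halves the required budget, and for $d\ge2$ no amount of interaction replaces a curator. For the basic problem of sorting the users' own scalar values under $\epsilon$-DP, we also show that the optimal error with any fixed number $r$ of rounds is $\Theta(e^{-\epsilon r/(r+1)})$.

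## 1 Introduction

In many *ranking* applications, no single party knows the numbers that have to be sorted. A recommender system orders items by the inner product of their feature vectors with a preference vector. A location service orders people by their distance from a client. Each score combines the confidential vectors of several parties, and each party must privatize her vector without knowing which of its features will decide the ranking.

Jeong et al. (2022) introduced the *private ranking recovery* problem for scalar data and computed the low-noise error of several additive mechanisms. They asked which perturbations keep the data private while leaving the ranking recoverable. An optimal answer requires a converse that covers every mechanism, including those that query the users repeatedly. To cover the applications above, it must also allow scores that depend on several users. This leads to the following question: *What is the smallest ranking error that a given privacy budget permits, and how does it depend on the dimension of the data and on interaction?*

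### 1.1 Related Work

For scalar data, Jeong et al. (2022) obtained errors proportional to $\epsilon^{-1/2}$, $\epsilon^{-1}$ and $\epsilon^{-1/p}$ for Gaussian, Laplace and generalized normal noise, respectively. Staircase noise has expected magnitude of order $e^{-\epsilon/2}$ in one dimension (Geng & Viswanath, 2016) and $e^{-\epsilon/3}$ in two (Geng et al., 2015). Our one-round upper bound is a routine counterpart of these results. Private rank aggregation (Alabi et al., 2022) and private ranking from pairwise comparisons (Cai et al., 2025) estimate a ranking from many opinions, which is a different task.

Interaction is known to reduce the number of users needed for some locally private statistical tasks (Kasiviswanathan et al., 2011; Joseph et al., 2019; 2020). Closer to our setting is the private computation of a function of a fixed set of inputs. McGregor et al. (2010) separated two-party DP from the curator model for the Hamming distance of long strings. Kairouz et al. (2015) showed that non-interactive randomized response is optimal when each party holds one bit.

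Our mechanisms borrow the idea of releasing a budget gradually (Koufogiannis et al., 2015; Pan, 2024), and the view of a randomizer as a mixture with a data-independent component (Balle et al., 2019). Our interactive converse is a discrepancy argument in the spirit of Linial & Shraibman (2009). Its analytic input is a theorem of Hörmander (1973), applied through the rotational curvature of Phong & Stein (1986). Mixed second derivatives were used for non-private communication lower bounds by Abelson (1980).

### 1.2 Contributions and Paper Organization

First, in Section 2, we formulate the problem for polynomial scores of vector data and state our density, near-tie and curvature assumptions. They hold for scalar sorting and, when $d\ge2$, for nearest-neighbor ranking and for inner-product scores with suitable public item biases.

Second, in Section 3, we construct $\epsilon$-DP mechanisms. The main one works for any polynomial scores that satisfy the density and near-tie assumptions, and attains the exponent $2/(d+1)$.

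Finally, in Section 4, we prove converses that hold for all mechanisms and match the exponents of Section 3. Table 1 summarizes the results. Our main result is Theorem 4.1, which gives the first three rows.

**Table 1:** Optimal error $e^{-\gamma\epsilon+o(\epsilon)}$ for a fixed instance satisfying Assumption 2.3, as $\epsilon\to\infty$.

| Setting | Privacy metric | Exponent $\gamma$ |
|---|---|---|
| Local, one round | DP, or Rényi DP with $\alpha>1$ | $1/(d+1)$ |
| Local, any number of rounds | DP, or Rényi DP with $\alpha>1$ | $2/(d+1)$ |
| Trusted curator | DP, or Rényi DP with $\alpha>1$ | $1$ |
| Local, $r$ rounds, scalar sorting | DP | $r/(r+1)$ |

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\nabla_i$ for the gradient in the vector of user $i$. The symbol $|\mathcal A|$ denotes Lebesgue measure, or cardinality for a finite set. For a function $f$, we let $f(\mathcal A)=\int_{\mathcal A}f$, and $\|f\|_2,\|f\|_\infty$ are its $L_2$ and $L_\infty$ norms.

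Throughout, $\epsilon\ge2$. We write $A\lesssim B$ if $A\le CB$, and $A\lessapprox B$ if $A\le C\epsilon^{C}B$. The notation $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on the instance, on $\alpha$, and on a fixed number of rounds, but never on $\epsilon$ or on the mechanism.

## 2 Problem Formulation

There are $m\ge2$ users and $n\ge2$ items. User $i$ holds $X_i\in[0,1]^d$, and $\mathbf X=(X_1,\dots,X_m)$. Item $a$ has score $S_a(\mathbf X)$, where $S_a$ is a public polynomial. The collector wants the permutation $\pi_{\mathbf X}$ that sorts the scores. Equivalently, it wants the sign of $\Phi(\mathbf X)$ for every $\Phi$ in
$$\mathcal D=\{S_a-S_b:1\le a<b\le n\}.$$

**Definition 2.1.** An *$r$-round local mechanism* $\mathcal K$ begins with a public random seed. In each round, the users simultaneously publish messages. Each message depends only on the sender's data, her private randomness, the seed and the earlier rounds. The output $\mathcal K(\mathbf X)$ is the entire transcript. A *curator mechanism* is an arbitrary randomized function of $\mathbf X$.

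**Utility Function.** A decoder $\phi$ maps the output to a permutation, with probability of error
$$P_e(\phi,\mathcal K)=\Pr\big(\phi(\mathcal K(\mathbf X))\ne\pi_{\mathbf X}\big).$$

**Privacy Metric.** We use Rényi DP (Mironov, 2017), which includes $\epsilon$-DP (Dwork et al., 2006) as the case $\alpha=\infty$.

**Definition 2.2.** Let $\alpha\in(1,\infty]$, and let $D_\alpha$ be the Rényi divergence. A mechanism is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathcal K(\mathbf x)\|\mathcal K(\mathbf x'))\le\epsilon$ whenever $\mathbf x$ and $\mathbf x'$ differ in the vector of one user.

We let $P_e^{(r)}(\epsilon)$ be the infimum of $P_e$ over all decoders and all $r$-round $(\alpha,\epsilon)$-RDP local mechanisms. We set $P_e^{(\infty)}(\epsilon)=\inf_rP_e^{(r)}(\epsilon)$, and define $P_e^{\rm cur}(\epsilon)$ in the same way for curators. Since $D_\alpha\le D_\infty$, an upper bound attained by an $\epsilon$-DP mechanism holds for every $\alpha$.

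The transcript laws of a private local mechanism are mutually absolutely continuous. Because the users randomize independently, the density of a transcript $\xi$, with respect to a data-independent measure, has the standard product form
$$\prod_{i=1}^m p_i(\xi,x_i).\tag{1}$$

**Assumption 2.3.** We use the following three conditions.

- **(A1) Density.** $\mathbf X$ has a density on $[0,1]^{md}$ that is bounded above and below by positive constants.
- **(A2) Near-ties.** For $\mathbf G\sim\mathcal N(\mathbf 0,I_{md})$, every $\Phi\in\mathcal D$ and every $t>0$, we have $\Pr(|\Phi(\mathbf G)|\le t)\lesssim t$.
- **(A3) Curvature.** For some $\Phi\in\mathcal D$ and users $i\ne j$, there is a point of $(0,1)^{md}$ at which $\Phi=0$ and
$$\det\begin{bmatrix}\Phi&\nabla_j\Phi^{\mathsf T}\\ \nabla_i\Phi&\nabla_i\nabla_j^{\mathsf T}\Phi\end{bmatrix}\ne0.\tag{2}$$

The users' data need not be independent or exchangeable. Condition (A2) plays the role of the bounded spacing densities in Jeong et al. (2022). It passes to any vector whose density is at most a constant times that of $\mathbf G$, and in particular to $\mathbf X$. The determinant in (2) is the rotational curvature. It is required to be nonzero at just one point.

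**Example 2.4.** The following scores satisfy (A2) and (A3) (proof in Appendix A).

- *Scalar sorting:* $d=1$, $m=n$ and $S_a=X_a$.
- *Nearest-neighbor ranking:* $d\ge2$, $m=n+1$ and $S_a=\|X_a-X_m\|^2$.
- *Recommendation:* $d\ge2$, $m=n+1$ and $S_a=\langle X_a,X_m\rangle+\beta_a$, where the public biases satisfy $0<|\beta_a-\beta_b|<d$ for some $a,b$.

## 3 Accuracy of Private Mechanisms

In this section, we derive the upper bounds. Section 3.1 treats one round, Section 3.2 presents the main interactive mechanism, and Section 3.3 treats scalar sorting with $r$ rounds.

### 3.1 One-Round Mechanism

**Proposition 3.1.** *Under (A1) and (A2), $P_e^{(1)}(\epsilon)\lesssim e^{-\epsilon/(d+1)}$.*

*Proof.* Let $K=\lceil e^{\epsilon/(d+1)}\rceil$, and divide $[0,1]^d$ into $K^d$ equal cubes. Each user applies randomized response: she reports a random cube, with her own cube $e^\epsilon$ times as likely as each other one. This is $\epsilon$-DP, and her report is wrong with probability at most $K^de^{-\epsilon}$.

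The collector ranks the scores at the reported centers. If all reports are correct, an error requires $|\Phi(\mathbf X)|\lesssim1/K$ for some $\Phi\in\mathcal D$. Hence, $P_e\lesssim K^de^{-\epsilon}+1/K$. □

### 3.2 Interactive Mechanism

To evaluate $\Phi$ to accuracy $t$, it suffices to know each vector to accuracy $t$ along the gradient and to accuracy $\sqrt t$ in the other directions. We request this much only when $|\Phi|$ is roughly $t$ or smaller. To make such precise reports private, each user answers for a *working point* $Z_i$, which is either $X_i$ or a random decoy. The decoys are withdrawn gradually.

Let $s$ be the largest power of $1/2$ not exceeding $e^{-2\epsilon/(d+1)}$. Let $H=C_0\epsilon^{C_0}\ge1$, where $C_0$ is a sufficiently large constant.

**Comparison Routine.** Given $\Phi\in\mathcal D$, perform the following steps at the levels $t=1,\frac12,\frac14,\dots,s$, with fresh standard Gaussian noises $N_i\in\mathbb R^d$ and $N_i'\in\mathbb R$.

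1. Each user publishes $Y_i=Z_i+\sqrt t\,N_i$. Set $g_i=\nabla_i\Phi(\mathbf Y)$.
2. Each user publishes $W_i=\langle g_i,Z_i\rangle+tN_i'$.
3. Compute $\hat\Phi=\Phi(\mathbf Y)+\sum_i(W_i-\langle g_i,Y_i\rangle)$. If $|\hat\Phi|>Ht$, return the sign of $\hat\Phi$ and stop.

If no level returns a sign, the comparison is undecided.

**Phases.** The mechanism proceeds in phases $k=1,2,\dots$. A user who *starts* in phase $k$ tosses a private coin. With probability $2^{-k}$, her working point becomes a fresh decoy drawn from $\mathcal N(\mathbf 0,I_d)$. Otherwise, it becomes $X_i$ permanently.

All users start in phase 1. At the opening of every later phase, each user who holds a decoy tosses a fair coin. On heads, she publicly announces a restart and starts again. All other users stay silent and keep their working points. In each phase, the routine is then run for every $\Phi\in\mathcal D$.

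**Stopping Rule.** The collector keeps a public matrix $J_i$ for each user. It is reset to $I_d$ whenever she starts. It increases by $t^{-1}I_d$ with each report in Step 1, and by $t^{-2}g_ig_i^{\mathsf T}$ with each report in Step 2. The collector halts just before any phase opening or report that could violate
$$2^ke^{d/2}\sqrt{\det J_i}\le e^\epsilon-1\quad\text{for all }i,\tag{3}$$
where $k$ is the phase number. This is possible because each increment of $J_i$ is known in advance. The output is the ranking given by the last completed phase. If that phase gives no ranking, or no phase was completed, the output is arbitrary.

**Lemma 3.2.** *This mechanism is $\epsilon$-DP.*

*Proof.* Fix a transcript and a user $i$. Let $k$ be the last phase opened, and let $k_0$ be the phase of her last start. Only decoy holders restart, so the likelihood of her messages up to that start does not depend on $x_i$.

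Given a working point $z$, the density of her subsequent reports is proportional to
$$\ell(z)=\exp\left(-\tfrac12z^{\mathsf T}(J_i-I_d)z+\langle h,z\rangle\right),$$
where $h$ is determined by the transcript. She takes a decoy in phase $k_0$ and keeps it through phase $k$ with probability $2^{-k_0}2^{-(k-k_0)}=2^{-k}$. Hence, with $G\sim\mathcal N(\mathbf 0,I_d)$, her factor in (1) is proportional to
$$(1-2^{-k_0})\,\ell(x_i)+2^{-k}\,\mathbb E[\ell(G)].\tag{4}$$
Completing the square gives
$$\mathbb E[\ell(G)]=\frac{e^{h^{\mathsf T}J_i^{-1}h/2}}{\sqrt{\det J_i}},\qquad \ell(x_i)\le e^{\|x_i\|^2/2}\,e^{h^{\mathsf T}J_i^{-1}h/2}.$$
Since $\|x_i\|^2\le d$, condition (3) places (4) between $2^{-k}\mathbb E[\ell(G)]$ and $e^\epsilon2^{-k}\mathbb E[\ell(G)]$ for every $x_i$. □

To analyze the error, consider the run of $\bar k=\lceil2\epsilon\rceil$ phases without the stopping rule. Draw all potential coins, decoys and noises in advance, and let $\mathcal C$ denote the coins. Let $\Gamma$ be the largest value of $\sqrt{\det J_i}$ over all users and times in this run.

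Let $\mathcal G$ be the event that all $O(\epsilon^2)$ decoys and noises have norm at most $\epsilon$. Then $\Pr(\mathcal G^c)\lesssim\epsilon^2e^{-\epsilon^2/4}\lesssim s$. The next lemma controls the cost of all comparisons and restarts together (proof in Appendix B).

**Lemma 3.3.** *Let $\mathbf X$ be uniform, and assume (A2).*

*(i) On $\mathcal G$, every returned sign equals that of $\Phi(\mathbf Z)$, and an undecided comparison has $|\Phi(\mathbf Z)|\le2Hs$.*

*(ii) Uniformly over the coin outcomes, $\mathbb E[\Gamma\,\mathbb 1_{\mathcal G}\mid\mathcal C]\lessapprox s^{-(d-1)/2}$.*

**Theorem 3.4.** *Under (A1) and (A2), the mechanism above uses $O(\epsilon^2)$ rounds and has $P_e\lessapprox e^{-2\epsilon/(d+1)}$.*

*Proof.* By (A1), we may take $\mathbf X$ uniform. Since $2^{\bar k}>e^\epsilon$, the actual run is an initial part of the run just described. It has $O(\epsilon)$ phases of $O(\epsilon)$ rounds each. If its last completed phase is $k\in\{0,\dots,\bar k-1\}$, then the event
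$$\mathcal B_k=\{2^{k+1}e^{d/2}\Gamma>e^\epsilon-1\}$$
occurs.

Let $\mathcal A_k$ be the event that some user holds a decoy in phase $k$, and let $\mathcal A_0$ be the sure event. These events depend only on $\mathcal C$. Summing over the user and her last start gives $\Pr(\mathcal A_k)\le m(k+1)2^{-k}$. By the conditional Markov inequality and Lemma 3.3(ii),
$$\Pr(\mathcal A_k\cap\mathcal B_k\cap\mathcal G)\lessapprox 2^{-k}\cdot2^ke^{-\epsilon}s^{-(d-1)/2}.$$
On $\mathcal G\setminus\mathcal A_k$, Lemma 3.3(i) shows that phase $k$ gives the correct ranking unless $|\Phi(\mathbf X)|\le2Hs$ for some $\Phi\in\mathcal D$. Using (A2) and summing over $k$, we obtain
$$P_e\lessapprox s+e^{-\epsilon}s^{-(d-1)/2}\lesssim e^{-2\epsilon/(d+1)}.\qquad\square$$

### 3.3 Scalar Sorting with $r$ Rounds

For scalar sorting, decoys can be withdrawn while the comparisons are still running. This gives the following bound (proof in Appendix C).

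**Proposition 3.5.** *For scalar sorting under (A1) and every fixed $r\ge1$, there is an $r$-round $\epsilon$-DP mechanism with $P_e\lesssim e^{-\epsilon r/(r+1)}$.*

## 4 Optimal Privacy and Utility Trade-off

In this section, we show that none of the exponents of Section 3 can be improved when the curvature condition holds.

**Theorem 4.1.** *Let Assumption 2.3 hold, and fix $\alpha\in(1,\infty]$. Then,*
$$P_e^{(1)}(\epsilon)\asymp e^{-\epsilon/(d+1)},\tag{5}$$
$$e^{-2\epsilon/(d+1)}\lesssim P_e^{(\infty)}(\epsilon)\lessapprox e^{-2\epsilon/(d+1)},\tag{6}$$
$$P_e^{\rm cur}(\epsilon)\asymp e^{-\epsilon}.\tag{7}$$

**Remark 4.2.** As $\delta\to0$, the least budget that gives error $\delta$ is therefore asymptotic to $(d+1)\ln\frac1\delta$ with one round, $\frac{d+1}2\ln\frac1\delta$ with interaction, and $\ln\frac1\delta$ with a curator. Condition (A3) cannot be dropped. For instance, if $S_a$ is the first coordinate of $X_a$, the scalar exponents are achievable in every dimension.

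### 4.1 Reduction to Two Users

Take $\Phi,i,j$ from (A3). Write $x$ and $y$ for the vectors of users $i$ and $j$, and $z$ for the remaining data, if any. By the implicit function theorem, for every $z$ in some nonempty open set, $\Phi(\cdot,\cdot,z)$ has an interior zero $(x^*,y^*)$ at which (2) holds. Fix such a $z$ and omit it from the notation.

Let $\hat\sigma\in\{\pm1\}$ be the sign of $\Phi$ implied by the decoded ranking. Let $\delta>0$ be any number such that
$$\iint\Pr\big(\hat\sigma\ne\operatorname{sign}\Phi(x,y)\mid x,y\big)\,\mathrm dx\,\mathrm dy\le\delta.$$
It suffices to prove $\delta\ge c(z)e^{-\gamma\epsilon}$, with $c(z)>0$ independent of $\epsilon$ and of the mechanism. Indeed, $\{z:c(z)\ge1/k\}$ has positive outer measure for some $k$, and (A1) then gives $P_e\gtrsim e^{-\gamma\epsilon}$. From now on, constants may depend on $z$.

By (2), both gradients of $\Phi$ are nonzero at $(x^*,y^*)$. We can therefore choose balls $\mathcal U$ and $\mathcal V$ centered at $x^*$ and $y^*$, and further balls $\mathcal U^\pm,\mathcal V^\pm$, all inside the cube, such that:

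- $\pm\Phi>0$ on $\mathcal U^\pm\times\mathcal V$ and on $\mathcal U\times\mathcal V^\pm$;
- both gradients and the determinant in (2) are bounded away from zero on $\mathcal U\times\mathcal V$.

By (1), the transcript of a local mechanism has density $p(x)q(y)$ with respect to a measure $\omega$ that does not depend on $(x,y)$. The functions $p$ and $q$ depend on the transcript, which we also omit. The next lemma shows that a private mechanism with small error cannot have sharply peaked likelihoods.

**Lemma 4.3.** *For every $\eta>0$, there are truncations $0\le\tilde p\le p$ on $\mathcal U$ and $0\le\tilde q\le q$ on $\mathcal V$, determined by $p$ and $q$ respectively, such that*
$$\int(p-\tilde p)(x)\,q(y)\,\mathrm d\omega\le\eta,\qquad\int p(x)\,(q-\tilde q)(y)\,\mathrm d\omega\le\eta\tag{8}$$
*for all $(x,y)\in\mathcal U\times\mathcal V$, and*
$$\int\big(\|\tilde p\|_\infty\,q(\mathcal V)+\|\tilde q\|_\infty\,p(\mathcal U)\big)\,\mathrm d\omega\le C_\eta\,\delta e^\epsilon.\tag{9}$$
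*If $\alpha=\infty$, then (9) holds without truncation.*

*Proof.* Let $p^\pm=p(\mathcal U^\pm)/|\mathcal U^\pm|$. For $\Lambda\ge1$, define
$$\tilde p(x)=p(x)\,\mathbb 1\{p(x)\le\Lambda e^\epsilon\min(p^+,p^-)\}.$$
If $\alpha<\infty$, Jensen's inequality and privacy give
$$\int p(x)q(y)\left(\frac{p(x)}{p^\pm}\right)^{\alpha-1}\mathrm d\omega\le\frac1{|\mathcal U^\pm|}\int_{\mathcal U^\pm}\!\int p(x)q(y)\left(\frac{p(x)}{p(x')}\right)^{\alpha-1}\mathrm d\omega\,\mathrm dx'\le e^{(\alpha-1)\epsilon}.$$
By Markov's inequality, the first integral in (8) is at most $2\Lambda^{1-\alpha}$, which is at most $\eta$ for large $\Lambda$. If $\alpha=\infty$, the choice $\Lambda=1$ removes nothing, up to null sets.

The answer $\hat\sigma=-1$ is wrong throughout $\mathcal U^+\times\mathcal V$, and the answer $\hat\sigma=1$ is wrong throughout $\mathcal U^-\times\mathcal V$. Hence,
$$\int\min(p^+,p^-)\,q(\mathcal V)\,\mathrm d\omega\lesssim\delta.$$
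Since $\|\tilde p\|_\infty\le\Lambda e^\epsilon\min(p^+,p^-)$, this bounds the first term of (9). The argument for $q$ is symmetric. □

### 4.2 On the General Trade-off

We use the following theorem of Hörmander (1973); see also Stein (1993, Chapter IX). Let $\Psi$ be a smooth real function on $\mathbb R^N\times\mathbb R^N$. Let $A$ be smooth and compactly supported, with $\det\nabla_u\nabla_v^{\mathsf T}\Psi\ne0$ on its support. Then, for $\lambda\ge1$,
$$\left|\iint e^{\mathrm i\lambda\Psi(u,v)}A(u,v)F(u)G(v)\,\mathrm du\,\mathrm dv\right|\le C\lambda^{-N/2}\|F\|_2\|G\|_2,\tag{10}$$
where $C$ depends only on $\Psi$ and $A$.

Fix a smooth function $0\le\chi\le1$, supported in $\mathcal U\times\mathcal V$, with $\chi(x^*,y^*)=1$. The next lemma follows from (10) by a standard lifting (Stein, 1993, Chapter XI).

**Lemma 4.4.** *There is an odd Schwartz function $\psi$ with $\int_0^\infty\psi>0$ such that the kernel $T_\lambda=\chi\cdot\psi(\lambda\Phi)$ satisfies*
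$$\left|\iint T_\lambda(x,y)f(x)g(y)\,\mathrm dx\,\mathrm dy\right|\lesssim\lambda^{-(d+1)/2}\|f\|_2\|g\|_2$$
*for all real $f,g$ and all $\lambda\ge1$.*

*Proof.* Let $\theta$ be a smooth probability density supported in $[1,2]$, and set
$$\psi(u)=\iint\sin(ux_0y_0)\,\theta(x_0)\theta(y_0)\,\mathrm dx_0\,\mathrm dy_0.$$
This is the sine transform of a smooth probability density $w$ supported in $[1,4]$. Thus, $\psi$ is odd and Schwartz, and $\int_0^\infty\psi=\int w(v)v^{-1}\mathrm dv>0$.

Let $N=d+1$ and $\Psi((x_0,x),(y_0,y))=x_0y_0\Phi(x,y)$. The determinant of the mixed Hessian of $\Psi$ equals $(x_0y_0)^d$ times the determinant in (2). Apply (10) with $A=\theta(x_0)\theta(y_0)\chi(x,y)$, $F=\mathbb 1_{[1,2]}(x_0)f(x)$ and $G=\mathbb 1_{[1,2]}(y_0)g(y)$, and take imaginary parts. □

*Proof of Theorem 4.1.* The upper bounds in (5) and (6) are Proposition 3.1 and Theorem 3.4. The lower bound in (5) is proved in Appendix D.

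For the lower bound in (6), we show that an accurate decoder must correlate with $T_\lambda$, and then bound this correlation by the two lemmas. Since $\nabla\Phi\ne0$ on $\mathcal U\times\mathcal V$, the image of $\chi\,\mathrm dx\,\mathrm dy$ under $\Phi$ has a bounded continuous density $\rho$, with $\rho(0)>0$. By dominated convergence,
$$\lambda\iint T_\lambda\operatorname{sign}\Phi\;\longrightarrow\;2\rho(0)\int_0^\infty\psi>0\qquad(\lambda\to\infty).$$
Hence, there are constants $c_1,C_1>0$ and $\lambda_0\ge1$ such that, for $\lambda\ge\lambda_0$,
$$\iint T_\lambda\operatorname{sign}\Phi\ge\frac{2c_1}\lambda,\qquad\iint|T_\lambda|\le\frac{C_1}\lambda.$$
Replacing the true sign by the decoded one gives
$$\int\hat\sigma\left(\iint T_\lambda\,p\,q\right)\mathrm d\omega\ge\frac{2c_1}\lambda-2\|\psi\|_\infty\delta.$$

Apply Lemma 4.3 with $\eta=c_1/(2C_1)$. Since $0\le pq-\tilde p\tilde q\le(p-\tilde p)q+p(q-\tilde q)$, replacing $pq$ by $\tilde p\tilde q$ changes the left side by at most $c_1/\lambda$. Moreover,
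$$\|\tilde p\|_2\|\tilde q\|_2\le\sqrt{\|\tilde p\|_\infty\,p(\mathcal U)\,\|\tilde q\|_\infty\,q(\mathcal V)}\le\|\tilde p\|_\infty\,q(\mathcal V)+\|\tilde q\|_\infty\,p(\mathcal U).$$
Lemma 4.4 and (9) now yield
$$\frac{c_1}\lambda-2\|\psi\|_\infty\delta\lesssim\lambda^{-(d+1)/2}\,\delta e^\epsilon.\tag{11}$$
Choose $\lambda=c_1/(4\|\psi\|_\infty\delta)$. If $\lambda<\lambda_0$, then $\delta\gtrsim1$. Otherwise, (11) gives $\delta\lesssim\delta^{(d+1)/2}\,\delta e^\epsilon$. In both cases, $\delta\gtrsim e^{-2\epsilon/(d+1)}$. No constant in this argument depends on the number of rounds, so (6) follows.

For (7), randomized response on the $n!$ rankings has error at most $n!\,e^{-\epsilon}$. Conversely, let $x^\pm\in\mathcal U^\pm$ and $y\in\mathcal V$. Privacy and Hölder's inequality give
$$\Pr(\hat\sigma=1\mid x^-,y)\ge e^{-\epsilon}\Pr(\hat\sigma=1\mid x^+,y)^{\alpha/(\alpha-1)},$$
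where the exponent is $1$ if $\alpha=\infty$. The errors at $(x^+,y)$ and $(x^-,y)$ therefore have sum $\gtrsim e^{-\epsilon}$. Integrating over $x^+,x^-$ and $y$ gives $\delta\gtrsim e^{-\epsilon}$. □

### 4.3 Trade-off for Scalar Sorting

For $d=1$, Theorem 4.1 gives the exponent $1/2$ with one round and $1$ with unlimited rounds. For scalar sorting, the next result determines every intermediate case, and shows that each additional round strictly improves the exponent (proof in Appendix E).

**Theorem 4.5.** *Consider scalar sorting under (A1) and $\epsilon$-DP. For all fixed $n\ge2$ and $r\ge1$,*
$$P_e^{(r)}(\epsilon)\asymp e^{-\epsilon r/(r+1)}.$$

## 5 Conclusions

Under density, near-tie and curvature assumptions, we determined the optimal error exponents of private ranking recovery with polynomial scores, for one-round, interactive and curator mechanisms. Interaction doubles the one-round exponent. This matches the curator when $d=1$, whereas for $d\ge2$ curvature leaves a gap that no local mechanism can close. For scalar sorting under $\epsilon$-DP, we also found the exponent for each fixed number of rounds.

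All of these results concern a fixed instance with $\epsilon\to\infty$. The following questions are not settled here: (i) the exponent for a fixed number $r\ge2$ of rounds when $d\ge2$; (ii) the polynomial factor in $\epsilon$ between the two sides of (6); (iii) the trade-off when $n$ or $d$ grows with $\epsilon$.

## A Proof of Example 2.4

For scalar sorting, $\Phi=X_a-X_b$. Then $\Phi(\mathbf G)$ is Gaussian, and the determinant in (2) equals $1$.

In the other two cases, write $x=X_m$, $y=X_a$ and $z=X_b$. The mixed Hessian in $(x,y)$ is $\kappa I_d$ with $\kappa\ne0$. At a zero of $\Phi$, the determinant is therefore $-\kappa^{d-1}\langle\nabla_x\Phi,\nabla_y\Phi\rangle$.

**Nearest-neighbor ranking.** Here, $\Phi=\|y-x\|^2-\|z-x\|^2$. For Gaussian inputs, $\|y-x\|^2$ given $(x,z)$ is a noncentral chi-squared variable with $d\ge2$ degrees of freedom. Its density is at most $1/2$, which gives (A2). On $\{\Phi=0\}$,
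$$\langle\nabla_x\Phi,\nabla_y\Phi\rangle=4\langle z-y,y-x\rangle=-2\|z-y\|^2.$$
Thus, (A3) holds at any interior points $y\ne z$ with $x=(y+z)/2$.

**Recommendation.** Here, $\Phi=\langle x,y-z\rangle+\beta_a-\beta_b$. For Gaussian inputs, $\Phi$ given $x$ is Gaussian with variance $2\|x\|^2$. Since $\mathbb E[\|x\|^{-1}]<\infty$ for $d\ge2$, (A2) holds. On $\{\Phi=0\}$,
$$\langle\nabla_x\Phi,\nabla_y\Phi\rangle=\langle y-z,x\rangle=\beta_b-\beta_a.$$
The quantity $\langle x,y-z\rangle$ takes every value in $(-d,d)$ on the open cube. Hence, (A3) holds when $0<|\beta_a-\beta_b|<d$. □

## B Proof of Lemma 3.3

### B.1 Correctness of the Comparisons

On $\mathcal G$, the points $\mathbf Z$ and $\mathbf Y$ have norm $O(\epsilon)$, and $\|\mathbf Y-\mathbf Z\|\le\epsilon\sqrt{mt}$ at level $t$. On a ball of radius $O(\epsilon)$, each $\Phi\in\mathcal D$ and its first two derivatives are $\lessapprox1$. For $C_0$ large enough, Taylor's theorem gives
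$$|\hat\Phi-\Phi(\mathbf Z)|\le Ht,\qquad\|g_i-\nabla_i\Phi(\mathbf Z)\|\lessapprox\sqrt t.\tag{12}$$
Every returned sign is therefore correct. If level $t$ returns no sign, then $|\Phi(\mathbf Z)|\le2Ht$. This proves (i).

### B.2 A Pointwise Bound on the Determinant

Condition on $\mathcal C$. This fixes which of the independent data vectors and decoys serve as working points in each phase. Fix a user $i$ and one of her starts, and let $z$ be the resulting working point. There are $O(\epsilon)$ such choices, and $J_i$ increases between starts. It thus suffices to bound the value $J$ of $J_i$ just before her next start, or at the end of the run.

Index by $c$ the $O(\epsilon)$ calls of the routine during this period. Call $c$ evaluates a polynomial $f_c(z)$, obtained from a member of $\mathcal D$ by substituting the other users' working points. The coefficients of these polynomials are jointly independent of $z$. Set
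$$\tau_c=\min\{1,\max\{s,|f_c(z)|\}\},\qquad\tau=\min_c\tau_c.$$

Work on $\mathcal G$. If call $c$ reaches a level $t<1$, then level $2t$ returned no sign, so $|f_c(z)|\le4Ht$. Every level reached therefore satisfies $t\ge\tau_c/(4H)$. By (12), in the positive semidefinite order,
$$t^{-2}g_ig_i^{\mathsf T}\preceq2t^{-2}\nabla f_c\nabla f_c^{\mathsf T}+C\epsilon^Ct^{-1}I_d,$$
where the gradients are evaluated at $z$. Summing over levels and calls, and enlarging $C$, we get
$$J\preceq C\epsilon^C\Big(\tau^{-1}I_d+\sum_c\tau_c^{-2}\nabla f_c\nabla f_c^{\mathsf T}\Big).$$

For a nonempty set $F$ of calls and a set $L$ of coordinates with $|L|=|F|\le d$, let
$$\Delta_{F,L}=\det(\partial f_c/\partial z_l)_{c\in F,\,l\in L}.$$
By the Cauchy–Binet formula, the matrix in parentheses has determinant
$$\tau^{-d}+\sum_{F,L}\tau^{-(d-|F|)}\Delta_{F,L}^2\prod_{c\in F}\tau_c^{-2}.$$
Taking square roots and using $s\le\tau\le1$, we obtain
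$$\sqrt{\det J}\lessapprox s^{-(d-1)/2}\Big(\sum_c\tau_c^{-1/2}+\sum_{F,L}|\Delta_{F,L}|\prod_{c\in F}\tau_c^{-1}\Big).\tag{13}$$

### B.3 Taking Expectations

The sums in (13) have $O(\epsilon^d)$ terms. It remains to show that each term, multiplied by $\mathbb 1_{\mathcal G}$, has expectation $\lessapprox1$.

The working points of a call are independent, and each is uniform on the cube or standard Gaussian. Their joint density is at most a constant times that of $\mathbf G$. By (A2), $\Pr(\tau_c\le t)\lesssim t$, and so $\mathbb E[\tau_c^{-1/2}]\lesssim1$.

For a term of the second sum, condition on the other users' working points, and fix the coordinates of $z$ outside $L$. Consider the polynomial map $z_L\mapsto(f_c(z))_{c\in F}$ from $\mathbb R^{|F|}$ to itself. Its Jacobian determinant is $\Delta_{F,L}$. Let $D$ be the largest degree of a score. By Bézout's theorem, each point has at most $D^{|F|}$ preimages at which $\Delta_{F,L}\ne0$.

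On $\mathcal G$, we have $|f_c(z)|\le R$ for a deterministic $R$ with $1\le R\lessapprox1$. The change-of-variables formula with multiplicity gives
$$\int_{\{|f_c|\le R\ \forall c\in F\}}\frac{|\Delta_{F,L}|}{\prod_{c\in F}\tau_c}\,\mathrm dz_L\le\left(D\int_{-R}^R\frac{\mathrm du}{\min\{1,\max\{s,|u|\}\}}\right)^{|F|}=\Big(2D\big(R+\ln\tfrac1s\big)\Big)^{|F|}\lessapprox1.$$
The density of $z$ is at most $1$. On $\mathcal G$, its remaining coordinates lie in a set of volume $\lessapprox1$. Integrating over them proves (ii). □

## C Proof of Proposition 3.5

**Mechanism.** Let $K=\lfloor(e^\epsilon-1)^{1/(r+1)}\rfloor$. We may assume that $\epsilon$ is large enough that $K\ge2$. The *level-$l$ intervals* are the parts of the partition of $[0,1]$ into $K^l$ equal intervals.

A user who starts in round $j$ takes a fresh uniform decoy with probability $K^{-j}$, and otherwise takes $X_i$ permanently. In the same round, she publishes the level-1 interval containing her working point. All users start in round 1. In each later round, every user compares her current interval with those of the others.

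- If her interval contains or equals another user's interval, she *refines*: she publishes the next-level interval containing her working point.
- Otherwise, she is *tested*: if she holds a decoy, then with probability $1-1/K$ she announces a restart and starts again in this round. In all other cases, she stays silent.

After round $r$, the collector sorts the current intervals by their left endpoints.

**Privacy.** Suppose that a user last started in round $j$ and ends with a level-$l$ interval $\mathcal I$. She was tested $r-j-l+1$ times since that start. As in Lemma 3.2, her earlier messages carry no information about $x_i$. Her likelihood is proportional to
$$(1-K^{-j})\mathbb 1\{x_i\in\mathcal I\}+K^{-j}K^{-l}K^{-(r-j-l+1)}.$$
The second term equals $K^{-(r+1)}$. The likelihood ratio between any two inputs is thus at most $1+K^{r+1}\le e^\epsilon$.

**Accuracy.** We first show that
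$$\Pr(\text{user }i\text{ holds a decoy after round }k\mid\mathbf X)\lesssim K^{-k}.\tag{14}$$
Draw all coins and decoys in advance. Fix her last start $j$, her level $l$, and the set of $k-j-l+1$ rounds in which she was tested since that start. There are $O(1)$ such choices. Each requires the following events, which are independent given $\mathbf X$.

1. The starting coin selects a decoy. This has probability $K^{-j}$.
2. All the test coins select silence. This has probability $K^{-(k-j-l+1)}$.
3. If $l\ge2$, the decoy lies within $K^{-(l-1)}$ of one of the at most $n(r+1)$ potential working points of the other users, because her level-$(l-1)$ interval was refined. This has probability $\lesssim K^{-(l-1)}$.

Multiplying these probabilities gives (14). In particular, a decoy remains after round $r$ with probability $\lesssim K^{-r}$.

If no decoy remains, an error requires two users $a,b$ whose final intervals are nested. Let $j$ be the last round in which either of them started. Their intervals were nested after every round from $j$ on, so the smaller of their two levels increased in each later round. Hence,
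$$|X_a-X_b|\le K^{-(r-j+1)}.$$
For $j=1$, this has probability $\lesssim K^{-r}$. For $j\ge2$, one of the two users also held a decoy after round $j-1$. By (14), the joint probability is $\lesssim K^{-(r-j+1)}K^{-(j-1)}=K^{-r}$. Summing over $a,b,j$ gives $P_e\lesssim K^{-r}\asymp e^{-\epsilon r/(r+1)}$. □

## D Proof of the Lower Bound in (5)

### D.1 Separating Two Points

We claim that, after shrinking $\mathcal V$,
$$\big|\{x\in\mathcal U:\Phi(x,y)\Phi(x,y')<0\}\big|\gtrsim\|y-y'\|\quad\text{for all }y,y'\in\mathcal V.\tag{15}$$

Let $\Sigma=\{x\in\mathcal U:\Phi(x,y^*)=0\}$. The vectors $\nabla_y\Phi(x,y^*)$ with $x\in\Sigma$ span $\mathbb R^d$. To see this, suppose that $\langle\nabla_y\Phi(\cdot,y^*),v\rangle$ vanishes on $\Sigma$ for some $v\ne0$. Its gradient at $x^*$ is then $\kappa\nabla_x\Phi$ for some $\kappa$. This makes $(-\kappa,v)$ a null vector of the matrix in (2), which is a contradiction.

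Choose $x^1,\dots,x^d\in\Sigma$ at which these vectors form a basis, and small balls $\mathcal U_k\subset\mathcal U$ centered at them. If $\mathcal V$ is small enough, then for every $y,y'\in\mathcal V$ there is a $k$ such that
$$|\Phi(x,y)-\Phi(x,y')|\gtrsim\|y-y'\|\quad\text{for all }x\in\mathcal U_k.$$

Consider the lines in the direction $\nabla_x\Phi(x^k,y^*)$ that meet a sufficiently small fixed ball about $x^k$. For $\mathcal V$ small enough, $\Phi(\cdot,y)$ changes sign on each such line, at a point well inside $\mathcal U_k$. At that point, $|\Phi(\cdot,y')|\gtrsim\|y-y'\|$. Since $\Phi$ is Lipschitz, $\Phi(\cdot,y')$ keeps its sign for a distance $\gtrsim\|y-y'\|$ on both sides. On one of these sides, the two functions have opposite signs. Integrating over the lines proves (15).

### D.2 Bounding the Error

In one round, the messages of users $i$ and $j$ are independent given the data, the seed and the other messages. We take $p(x)$ and $q(y)$ to be their conditional densities. Integrating out the message of user $i$ removes the factor $p(x)$ and leaves a measure $\omega'$ on the rest of the transcript.

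Apply Lemma 4.3 with $\eta=1/2$, and set $M=\tilde q(\mathcal V)$ and $h=\|\tilde q\|_\infty$. Then,
$$\int q(\mathcal V)\,\mathrm d\omega'=|\mathcal V|,\qquad\int M\,\mathrm d\omega'\ge\frac{|\mathcal V|}2,\qquad\int h\,\mathrm d\omega'\lesssim\delta e^\epsilon.\tag{16}$$

Let $\mathcal V_x^\pm=\{y\in\mathcal V:\pm\Phi(x,y)>0\}$. Even a decoder that knows $x$ is wrong on one of these two sets. Therefore,
$$\delta\ge\int\!\!\int_{\mathcal U}\min\{q(\mathcal V_x^+),q(\mathcal V_x^-)\}\,\mathrm dx\,\mathrm d\omega'\ge\int\!\!\int_{\mathcal U}\frac{q(\mathcal V_x^+)\,q(\mathcal V_x^-)}{q(\mathcal V)}\,\mathrm dx\,\mathrm d\omega'.$$

For a small constant $c$, every ball of radius $c(M/h)^{1/d}$ carries at most half of the mass of $\tilde q$. Together with (15), this gives
$$\delta\gtrsim\int\frac1{q(\mathcal V)}\iint\tilde q(y)\tilde q(y')\|y-y'\|\,\mathrm dy\,\mathrm dy'\,\mathrm d\omega'\gtrsim\int\frac{M^{2+1/d}}{h^{1/d}\,q(\mathcal V)}\,\mathrm d\omega',$$
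where the integrands are zero when $M=0$. By Hölder's inequality and (16),
$$1\lesssim\left(\int M\,\mathrm d\omega'\right)^{2d+1}\le\left(\int\frac{M^{2+1/d}}{h^{1/d}\,q(\mathcal V)}\,\mathrm d\omega'\right)^d\left(\int h\,\mathrm d\omega'\right)\left(\int q(\mathcal V)\,\mathrm d\omega'\right)^d\lesssim\delta^{d+1}e^\epsilon.$$
Hence, $\delta\gtrsim e^{-\epsilon/(d+1)}$. □

## E Proof of Theorem 4.5

The upper bound is Proposition 3.5. For the lower bound, use the reduction of Section 4.1 with users 1 and 2, $\Phi=x-y$, and
$$\mathcal U=\mathcal V=(\tfrac13,\tfrac23),\qquad\mathcal U^+=\mathcal V^-=(\tfrac23,1),\qquad\mathcal U^-=\mathcal V^+=(0,\tfrac13).$$
Let $\mathsf P$ be the law under which $x$ and $y$ are independent and uniform on $\mathcal U$. The error under $\mathsf P$ is at most $9\delta$. In this appendix, densities and integrals on $\mathcal U$ refer to the uniform probability measure.

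By (1), $x$ and $y$ remain independent under $\mathsf P$ given the first $j$ rounds. Let $\mu_j$ and $\nu_j$ be their posterior densities, with $\mu_0=\nu_0=1$. Each depends only on the first $j-1$ rounds and on its owner's message in round $j$. Lemma 4.3 with $\alpha=\infty$ gives a number $B\asymp\delta e^\epsilon$ such that
$$\mathbb E_{\mathsf P}\|\mu_j\|_\infty\le B,\qquad\mathbb E_{\mathsf P}\|\nu_j\|_\infty\le B\tag{17}$$
for $j=r$. Posterior densities are martingales, so (17) holds for every $j\le r$.

**The first $r-1$ rounds.** Let $\mathsf Q$ be the law under which both users hold the same uniform point $u\in\mathcal U$. Let $\mathcal H_j$ consist of the seed, the first $j-1$ rounds, and the message of user 2 in round $j$. Under $\mathsf Q$, the pair $(u,\mathcal H_j)$ has density $\mu_{j-1}(u)\nu_j(u)$ with respect to the product of the uniform law and the $\mathsf P$-law of $\mathcal H_j$. Hence,
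$$\mathbb E_{\mathsf Q}\left[\frac{\nu_j(u)}{\mu_{j-1}(u)}\right]\le\mathbb E_{\mathsf P}\int\nu_j^2\le B.$$
The same bound holds with $\mu$ and $\nu$ exchanged. Now write
$$\mu_{r-1}=\frac{\mu_{r-1}}{\nu_{r-2}}\cdot\frac{\nu_{r-2}}{\mu_{r-3}}\cdots,$$
a product of $r-1$ such ratios, which is empty if $r=1$. By Markov's inequality and a union bound,
$$\mathsf Q\big(\mu_{r-1}(u)\le a\big)\ge\tfrac12,\qquad\text{where }a=(2rB)^{r-1}.\tag{18}$$

**The last round.** Under $\mathsf P$ and given $\mathcal H_r$, the inputs are independent with densities $\mu_{r-1}$ and $\nu_r$. Given $(x,\mathcal H_r)$, the remaining messages of round $r$ are independent of $y$. Revealing $x$ to the decoder therefore shows that
$$9\delta\ge\mathbb E_{\mathsf P}\int\mu_{r-1}(u)\min\left\{\int_{v<u}\nu_r,\ \int_{v>u}\nu_r\right\}\mathrm du.\tag{19}$$

Let $w=\mu_{r-1}\nu_r\mathbb 1\{\mu_{r-1}\le a\}$ and $b=\int w$. By (18), $\mathbb E_{\mathsf P}[b]\ge1/2$. We also have $\mu_{r-1}\ge w/\|\nu_r\|_\infty$, $\nu_r\ge w/a$, and
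$$\int w(u)\min\left\{\int_{v<u}w,\ \int_{v>u}w\right\}\mathrm du=\frac{b^2}4.$$
Substituting into (19), and using the Cauchy–Schwarz inequality with (17), we obtain
$$9\delta\ge\mathbb E_{\mathsf P}\left[\frac{b^2}{4a\|\nu_r\|_\infty}\right]\ge\frac1{16aB}\gtrsim(\delta e^\epsilon)^{-r}.$$
Thus, $\delta\gtrsim e^{-\epsilon r/(r+1)}$. □
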